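\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ab}{\overline{\alpha}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eF}{\varepsilon_{\mathcal F}}

\title{Consistency training in diffusion models:\\ a short proof and a corrected rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consistency models turn noise into data with one function evaluation, and can be
trained by solving $T$ successive regression problems. Li, Huang and Wei stated that,
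when the probability flow maps are $L_f$-Lipschitz, the resulting Wasserstein error in
dimension $d$ is $\widetilde O(L_f^3d^{5/2}/T)$ plus the training error. That
statement cannot be proved at full strength, because it is false: we construct targets
that satisfy all of its hypotheses with $L_f=2$, and for which exact training has error
at least of order $\sqrt{d/T}$. We give a short, self-contained proof of the bound
$\widetilde O(L_f\sqrt{d/T})$, which is therefore optimal in $d$ and $T$ up to
logarithms. It implies the earlier bound whenever $T\le L_f^4d^4\log^7T$. A second short
argument recovers the earlier bound for all large $T$ under an additional condition on
the score. If the sampler is fed exact Gaussian noise, our upper bounds require its
output to be clipped, and some such precaution is necessary.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

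Diffusion models \citep{sohl,ho,song21} generate data by undoing a process that gradually
adds Gaussian noise. The reversal takes many steps, and each step calls a large neural
network. Consistency models \citep{song23} avoid this cost by learning the map that sends
a noisy point directly to the end of its reverse trajectory. The map can be distilled from
a pre-trained score, or learned from data alone by \emph{consistency training}.

Several aspects of these models have been analyzed. There are guarantees for one-step and
multistep sampling \citep{lyu,jain,spagnoletti}, statistical rates \citep{dou}, and
results on related continuous-time objectives \citep{boffi,shen,wang}. The work closest to
ours is that of \citet{lhw}, who formulated consistency training as a sequence of $T$
regressions and asked how large $T$ must be. Their Theorem~1 asserts that
\begin{equation}\label{eq:claim}
W_1(\text{output},\text{target})<C_1\frac{L_f^3d^{5/2}\log^5T}{T}+\varepsilon+\eF
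\end{equation}
for a universal constant $C_1$. Here $L_f$ is a Lipschitz constant of the exact flow maps,
and $\varepsilon,\eF$ are training errors.\footnote{Statements and numbering refer to the
arXiv version of that paper. The abstract of the proceedings version announces the same
rate.} Their argument is the only one we know for this scheme. It uses eight lemmas, a
truncation to typical events, density-ratio estimates from \citet{lwcc}, and a comparison
of Jacobians along the flow.

\paragraph{An overview of our contributions.}
Our aim was a simpler proof of \eqref{eq:claim}. The inequality turns out to be false, and
we prove the following in its place.
\begin{itemize}
\item Under the same assumptions, the first term of \eqref{eq:claim} can be replaced by
$\widetilde O(L_f\sqrt{d/T})$ (Theorem~\ref{thm:main}). The proof takes about two pages.
It uses only first derivatives of the flow and second moments, and needs no truncation.
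\item The rate $\sqrt{d/T}$ cannot be improved (Theorem~\ref{thm:lower}). In particular,
\eqref{eq:claim} fails already for $d=1$.
\item The rate in \eqref{eq:claim} does hold if the second derivative of the score is
suitably bounded on average (Theorem~\ref{thm:smooth}).
\end{itemize}

\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, and
$\|B\|=\sup_{\|u\|=1}\|B[u,u]\|$ for a symmetric bilinear map. The Jacobian of $F$ is
$\nabla F$. The distance $W_1(X,Y)$ is the infimum of $\E\|X-Y\|$ over couplings of the two
laws. The letter $G$ denotes a standard Gaussian vector, and $\varphi$ its density. The
symbols $\lesssim$ and $O(\cdot)$ hide factors that depend only on the numerical constants
$c_0,c_1,c_R$ below, and $\widetilde O(\cdot)$ also hides logarithms.

\section{Preliminaries}

\subsection{Diffusion-based generative models}

\paragraph{Forward process.}
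Let $X_0\in\mathbb R^d$ follow the data distribution, and let $Z\sim\mathcal N(0,I_d)$ be
independent of it. Given learning rates $\beta_1,\dots,\beta_T\in(0,1)$, put
$\alpha_t=1-\beta_t$, $\ab_t=\alpha_1\cdots\alpha_t$, and
\[
X(\ab)=\sqrt{\ab}\,X_0+\sqrt{1-\ab}\,Z,\qquad X_t=X(\ab_t).
\]
All the $X_t$ share the same $Z$, since this is the coupling used in training.

\paragraph{Reverse process.}
Let $s_{\ab}=\nabla\log p_{X(\ab)}$ be the score. The flow of the probability flow ODE
\begin{equation}\label{eq:ode}
\frac{\mathrm dx}{\mathrm d\ab}=\frac{x+s_{\ab}(x)}{2\ab}
\end{equation}
carries the law of $X(\ab)$ to that of $X(\ab')$ for all $\ab,\ab'\in(0,1)$, because the
densities solve its continuity equation \citep{song21}. Denote the flow map from $\ab_t$ to
$\ab_k$ by $\Phi_{t\to k}$, and set $\Phi_t=\Phi_{t\to1}$. Thus $\Phi_T(X_T)$ has the law of
$X_1$.

\subsection{Consistency training}

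The scheme of \citet{lhw} starts from $f_1=\id$. For $t=2,\dots,T$, it chooses $f_t$ as an
approximate minimizer of
\[
\E\|f(X_t)-f_{t-1}(X_{t-1})\|^2
\]
over a function class $\mathcal F$. Let $f_t^{\mathcal F}$ be the exact minimizer in
$\mathcal F$. The minimizer over all measurable maps is
\[
f_t^\star=P_tf_{t-1},\qquad\text{where}\quad (P_tg)(x)=\E[g(X_{t-1})\mid X_t=x].
\]
A sample is produced by one evaluation of $f_T$.

\section{A non-asymptotic theory for consistency training}

\subsection{Assumptions and setup}

The following hypotheses are those of \citet{lhw}.

\begin{assumption}\label{ass:lip}
The maps $\Phi_{t\to k}$, $1\le k<t\le T$, are $L_f$-Lipschitz.
\end{assumption}

\begin{assumption}\label{ass:err}
The estimation and approximation errors satisfy
\[
\sum_{t=2}^T\E\|f_t(X_t)-f_t^{\mathcal F}(X_t)\|\le\varepsilon,\qquad
\sum_{t=2}^T\E\|f_t^{\mathcal F}(X_t)-f_t^\star(X_t)\|\le\eF .
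\]
\end{assumption}

\paragraph{Target data distribution.}
Throughout, for a constant $c_R>0$,
\begin{equation}\label{eq:support}
\|X_0\|\le R:=T^{c_R}\quad\text{almost surely}.
\end{equation}

\paragraph{Learning rate schedule.}
Throughout, with $h=c_1\log T/T$,
\begin{equation}\label{eq:schedule}
\beta_1=T^{-c_0},\qquad \beta_t=h\min\{\beta_1(1+h)^t,1\}\quad(2\le t\le T).
\end{equation}
As in \citet{lhw}, the constants $c_0,c_1$ and the number $T$ are taken large enough. For
us it suffices that $c_0\ge2$, that $c_1\ge c_0+4c_R+3$, and that $T$ exceed a threshold
depending only on these constants. In particular, $h\le1/20$.

\subsection{Main results}

We begin with the guarantee that replaces \eqref{eq:claim}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:lip} and~\ref{ass:err},
\[
W_1\big(f_T(X_T),X_1\big)\le \E\|f_T(X_T)-\Phi_T(X_T)\|
\le L_f\,(c_1\log T+5)\sqrt{\frac{c_1d\log T}{T}}+\varepsilon+\eF .
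\]
Assumption~\ref{ass:lip} is needed only for the single map $\Phi_T$.
\end{theorem}

Hence $\widetilde O\big(L_f^2d/(\varepsilon+\eF)^2\big)$ steps give accuracy
$2(\varepsilon+\eF)$. If $T\le L_f^4d^4\log^7T$, the first term is
$O(L_f^3d^{5/2}\log^5T/T)$, as in \eqref{eq:claim}. The next result shows that some
restriction on $T$ is necessary for that conclusion.

\begin{theorem}\label{thm:lower}
Let $\sqrt d\log T\le T^{c_R}$. There is a data distribution that satisfies
\eqref{eq:support} and Assumption~\ref{ass:lip} with $L_f=2$, and for which exact training
($f_t=f_t^\star$ for all $t\ge2$) gives
\[
\min\Big\{W_1\big(f_T(X_T),X_1\big),\ W_1\big(f_T(G),X_1\big)\Big\}
\ge\frac1{5000}\sqrt{\frac dT}.
\]
\end{theorem}

If $\mathcal F$ consists of all measurable maps, exact training satisfies
Assumption~\ref{ass:err} with $\varepsilon=\eF=1/T$. Taking $d=1$ and $T\to\infty$, we see
that \emph{no universal constant $C_1$ makes \eqref{eq:claim} true}.

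\paragraph{The gap in the earlier argument.}
The second inequality in Lemma~8 of \citet{lhw} concerns the local Lipschitz constant of
$(1-\ab_k)\nabla s_{\ab_k}$ for $k<t$. It bounds this constant by a multiple of
$(d\log T)^{3/2}/\sqrt{1-\ab_t}$. However, their computation, when repeated at time $k$,
yields the denominator $\sqrt{1-\ab_k}$, which can be smaller by a power of $T$. The
quantity left uncontrolled is the second derivative of the score, which we measure by
\[
K=\int_{\ab_T}^{\ab_1}\Big(\E\big\|\nabla^2s_{\ab}(X(\ab))\big\|^2\Big)^{1/2}\,
\frac{\mathrm d\ab}{\ab}.
\]

\begin{theorem}\label{thm:smooth}
Under Assumptions~\ref{ass:lip} and~\ref{ass:err}, there is $C=C(c_1)$ such that
\[
W_1\big(f_T(X_T),X_1\big)\le C\,\frac{L_f^3\,d\,(K+\sqrt d)\log^2T}{T}+\varepsilon+\eF .
\]
\end{theorem}

This gives the bound in \eqref{eq:claim} whenever $K\lesssim d^{3/2}\log^3T$.

\paragraph{Gaussian input.}
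\citet{lhw} state \eqref{eq:claim} for $f_T(G)$, whereas their proof treats $f_T(X_T)$. The
two are not interchangeable. By \eqref{eq:support}, the ratio $p_{X_T}/\varphi$ tends to zero
at infinity. Adding to $f_T$ a multiple of the indicator of a remote ball can therefore move
the mean of $f_T(G)$ arbitrarily far, at arbitrarily small cost in
Assumption~\ref{ass:err}. Clipping the output removes this obstruction. \citet{zhou} gives a
related obstruction, and a similar remedy, for score-based samplers.

\begin{proposition}\label{prop:clip}
Let $\Pi$ be the projection onto $\{x:\|x\|\le R\}$. For every measurable $f$,
\[
W_1\big(\Pi f(G),X_1\big)\le W_1\big(f(X_T),X_1\big)+3\sqrt d/T .
\]
\end{proposition}

\paragraph{Proof outline and sources of ideas.}
Exact training computes $P_T\cdots P_2\,\id$, the conditional mean of a Markov chain.
Informally, the chain leaves the ODE trajectory by about $h$ in each step, and these random
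deviations add up to a blur of width about $\sqrt h$. For Theorem~\ref{thm:main}, we
accordingly compare $f_t$ with a flow map that has been blurred at this scale. Gaussian
blurring only raises the noise level, so every point we evaluate has the law of a forward
marginal. The one-step error is then controlled by a difference of two denoising errors, and
these differences telescope. For Theorem~\ref{thm:lower}, we give the target an oscillation
finer than the blur.

Lemma~\ref{lem:prop} below is the recursion of \citet{lhw}, with an arbitrary comparison
sequence in place of $\Phi_t$. The transport identity in Lemma~\ref{lem:flow} is standard
\citep{song23,boffi}. Smoothing at scale $\sqrt h$, and the order $1/2$ caused by numerical
diffusion, are classical for monotone schemes \citep{kuznetsov}. \citet{dl} explain this order
by a Markov chain. Telescoping denoising errors were used by \citet{benton} to analyze the
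stochastic diffusion sampler. The step that connects these ideas here is
Lemma~\ref{lem:two}.

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Preliminary properties}

\paragraph{Properties of learning rates.}
Put $\sigma_t=\sqrt{(1-\ab_t)/\ab_t}$ and $\kappa=\sqrt{1+h}$. An elementary computation
(Appendix~\ref{app:grid}) gives
\begin{equation}\label{eq:grid}
\kappa\le\sigma_t/\sigma_{t-1}\le\kappa^2\quad(2\le t\le T),\qquad \ab_T\le T^{-4c_R-2}.
\end{equation}

\paragraph{Properties of the flow.}
Let $Y_\sigma=X_0+\sigma Z$, so that $X_t=\sqrt{\ab_t}\,Y_{\sigma_t}$, and let
$v_\sigma(y)=\E[Z\mid Y_\sigma=y]$. Differentiating the Gaussian kernel gives, with
$\ab=1/(1+\sigma^2)$,
\begin{equation}\label{eq:v}
v_\sigma(y)=-\sqrt{1-\ab}\;s_{\ab}(\sqrt{\ab}\,y),\qquad
\sigma\nabla v_\sigma(y)=I_d-\Cov(Z\mid Y_\sigma=y)\preceq I_d .
\end{equation}
The substitution $x=\sqrt{\ab}\,y$ turns \eqref{eq:ode} into
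$\mathrm dy/\mathrm d\sigma=v_\sigma(y)$. The covariance in \eqref{eq:v} has norm at most
$R^2/\sigma^2$, so this equation has a smooth flow $\Psi_{r\to\sigma}$ for all $r,\sigma>0$.
Define
\[
F_r=\sqrt{\ab_1}\,\Psi_{r\to\sigma_1},\qquad\text{so that}\qquad
F_{\sigma_t}(y)=\Phi_t(\sqrt{\ab_t}\,y).
\]

\begin{lemma}\label{lem:flow}
For $r\le\sigma$, the map $\Psi_{r\to\sigma}$ is $(\sigma/r)$-Lipschitz. For $r\le\sigma_T$,
\[
\|\nabla F_r\|\le L_f/r\qquad\text{and}\qquad \partial_rF_r+\nabla F_r\,v_r=0 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:v}, any two trajectories satisfy
$\frac{\mathrm d}{\mathrm d\sigma}\|y-y'\|^2\le\frac2\sigma\|y-y'\|^2$, which proves the first
claim. Hence $F_r=F_{\sigma_T}\circ\Psi_{r\to\sigma_T}$ has Lipschitz constant at most
$L_f\sqrt{\ab_T}\,\sigma_T/r\le L_f/r$. For the last claim, differentiate
$F_\sigma(\Psi_{r\to\sigma}(y))=F_r(y)$ in $\sigma$ at $\sigma=r$.
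\end{proof}

\paragraph{Propagation of errors.}
The trained functions can be compared with any sequence that nearly solves the recursion
$g_t=P_tg_{t-1}$.

\begin{lemma}\label{lem:prop}
Let $g_1,\dots,g_T$ be maps such that each $g_t(X_t)$ is integrable. Set
\[
e_1=\E\|X_1-g_1(X_1)\|,\qquad
e_t=\E\big\|\E[g_t(X_t)-g_{t-1}(X_{t-1})\mid X_t]\big\|\quad(t\ge2).
\]
Under Assumption~\ref{ass:err},
$\E\|f_T(X_T)-g_T(X_T)\|\le\varepsilon+\eF+\sum_{t=1}^Te_t$.
\end{lemma}

\begin{proof}
We have $f_t-g_t=(f_t-f_t^\star)+P_t(f_{t-1}-g_{t-1})+(P_tg_{t-1}-g_t)$. Jensen's inequality
gives $\E\|P_tg(X_t)\|\le\E\|g(X_{t-1})\|$ for every $g$. Take expected norms at $X_t$ and
sum over $t$.
\end{proof}

\subsection{Main analysis}

\paragraph{The comparison functions.}
Let $Z'\sim\mathcal N(0,I_d)$ be independent of $(X_0,Z)$, and set
\[
W=\frac{Z+\sqrt h\,Z'}{\kappa},\qquad U_r=X_0+rW,\qquad H_r=F_r(U_r).
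\]
The pair $(X_0,W)$ has the same law as $(X_0,Z)$. Therefore $v_r(U_r)=\E[W\mid U_r]$, and
\[
M(r):=\E\|W-v_r(U_r)\|^2\in[0,d].
\]
For $r\le\sigma_T$, Lemma~\ref{lem:flow} and the chain rule give
\begin{equation}\label{eq:H}
H_r'=\nabla F_r(U_r)\big(W-v_r(U_r)\big),\qquad \E\|H_r'\|\le L_f\sqrt d/r .
\end{equation}
For $t<T$ we have $\kappa\sigma_t\le\sigma_T$ and
$U_{\kappa\sigma_t}=Y_{\sigma_t}+\sqrt h\,\sigma_tZ'$. Averaging $H_{\kappa\sigma_t}$ over
$Z'$ thus yields a function of $X_t$ alone. We apply Lemma~\ref{lem:prop} with
\[
g_t(X_t)=\E[H_{\kappa\sigma_t}\mid X_0,Z]\quad(1\le t<T),\qquad g_T=\Phi_T .
\]

By \eqref{eq:H}, $H_r'$ has mean zero given $U_r$. The next lemma controls how much this
changes when $X_t$ is revealed as well.

\begin{lemma}\label{lem:two}
If $\kappa\sigma_{t-1}\le r\le\kappa\sigma_t$, then
\[
\E\big\|\E[W\mid U_r,X_t]-v_r(U_r)\big\|^2\le M(r)-M(r/\kappa)+hd .
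\]
\end{lemma}

\begin{proof}
Let $\sigma=r/\kappa$. By \eqref{eq:grid}, $0\le\sigma_t-\sigma\le h\sigma$. In each
coordinate, the Gaussian noises $(U_r-X_0,\,Y_{\sigma_t}-X_0)$ have covariance
\[
\begin{pmatrix}(1+h)\sigma^2&\sigma\sigma_t\\ \sigma\sigma_t&\sigma_t^2\end{pmatrix}
=\sigma^2\begin{pmatrix}1&1\\1&1\end{pmatrix}
+\begin{pmatrix}h\sigma^2&\sigma(\sigma_t-\sigma)\\
\sigma(\sigma_t-\sigma)&\sigma_t^2-\sigma^2\end{pmatrix}.
\]
The last matrix is diagonally dominant, hence positive semidefinite. So
$(X_0,U_r,Y_{\sigma_t})$ has the law of $(X_0,Y_\sigma+N_1,Y_\sigma+N_2)$, for a Gaussian pair
$(N_1,N_2)$ independent of $(X_0,Y_\sigma)$. Consequently $X_0$ cannot be estimated better
from $(U_r,X_t)$ than from $Y_\sigma$:
\[
\E\big\|X_0-\E[X_0\mid U_r,X_t]\big\|^2\ge\E\big\|X_0-\E[X_0\mid Y_\sigma]\big\|^2
=\sigma^2M(\sigma).
\]
Since $W=(U_r-X_0)/r$, this reads $\E\|W-\E[W\mid U_r,X_t]\|^2\ge M(\sigma)/\kappa^2$. By
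Pythagoras' theorem, the quantity in the lemma is at most
$M(r)-M(\sigma)/\kappa^2\le M(r)-M(\sigma)+hd$.
\end{proof}

\paragraph{Controlling the interior terms.}
Let $2\le t\le T-1$. By the tower property,
\[
\E[g_t(X_t)-g_{t-1}(X_{t-1})\mid X_t]
=\int_{\kappa\sigma_{t-1}}^{\kappa\sigma_t}\E[H_r'\mid X_t]\dd r .
\]
Condition first on $(U_r,X_t)$, which fixes the matrix $\nabla F_r(U_r)$ in \eqref{eq:H}.
Lemmas~\ref{lem:flow} and~\ref{lem:two} then give
\[
\sum_{t=2}^{T-1}e_t\le
L_f\int_{\kappa\sigma_1}^{\kappa\sigma_{T-1}}\sqrt{M(r)-M(r/\kappa)+hd}\;\frac{\mathrm dr}r .
\]
By \eqref{eq:grid}, this interval has mass at most $Th$ under $\mathrm dr/r$. Moreover,
\[
\int_{\kappa\sigma_1}^{\kappa\sigma_{T-1}}\big(M(r)-M(r/\kappa)\big)\frac{\mathrm dr}r
=\int_{\sigma_{T-1}}^{\kappa\sigma_{T-1}}M(r)\frac{\mathrm dr}r
-\int_{\sigma_1}^{\kappa\sigma_1}M(r)\frac{\mathrm dr}r\le hd .
\]
The Cauchy--Schwarz inequality now yields
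\begin{equation}\label{eq:interior}
\sum_{t=2}^{T-1}e_t\le L_f\sqrt{Th\cdot hd\,(1+Th)}\le L_f\sqrt{hd}\,(Th+1).
\end{equation}

\paragraph{Controlling the end terms.}
Let $(k,r)$ be $(1,\kappa\sigma_1)$ or $(T,\kappa\sigma_{T-1})$, so that
$|\log(r/\sigma_k)|\le h$. Note that $\E\|W-Z\|^2=2d(1-1/\kappa)\le hd$. By Jensen's
inequality, Lemma~\ref{lem:flow} and \eqref{eq:H},
\begin{equation}\label{eq:ends}
e_k\le\E\|H_r-F_{\sigma_k}(Y_{\sigma_k})\|
\le\E\|H_r-H_{\sigma_k}\|+L_f\,\E\|W-Z\|\le2L_f\sqrt{hd}.
\end{equation}

\paragraph{Conclusion.}
Inserting \eqref{eq:interior} and \eqref{eq:ends} into Lemma~\ref{lem:prop} gives
\[
\E\|f_T(X_T)-\Phi_T(X_T)\|\le L_f\sqrt{hd}\,(Th+5)+\varepsilon+\eF .
\]
Since $\Phi_T(X_T)$ has the law of $X_1$ and $Th=c_1\log T$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We work in dimension one until the last paragraph, and $o(1)$ refers to $T\to\infty$. Let
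\[
a=10^{-3},\qquad\omega=\sqrt T,\qquad \mu(\mathrm dx)=(1+a\sin\omega x)\,\varphi(x)\dd x .
\]
The target is $\mu$ conditioned on $[-\log T,\log T]$, which we call $\widetilde\mu$.
Appendix~\ref{app:lip} checks that it satisfies Assumption~\ref{ass:lip} with $L_f=2$. We
first take $X_0\sim\mu$, for which the operators $P_t$ are explicit, and pass to
$\widetilde\mu$ afterwards.

\subsection{Preliminary properties}

Let $\theta_t=\arctan\sigma_t$, so that $X_t=X_0\cos\theta_t+Z\sin\theta_t$. For $t\ge2$, put
\[
\gamma_t=\cos(\theta_t-\theta_{t-1}),\quad \delta_t=\sin(\theta_t-\theta_{t-1}),\quad
b_t=\omega\sin\theta_t,\quad w_t=\omega\delta_tb_te^{-b_t^2/4},
\]
and let $\rho=\gamma_2\cdots\gamma_T$. By \eqref{eq:grid},
\begin{equation}\label{eq:delta}
\frac{\delta_t}{\sin\theta_t\cos\theta_{t-1}}=1-\frac{\sigma_{t-1}}{\sigma_t}\in[h/3,\,h].
\end{equation}
In particular, $\rho\ge1-\sum_t\delta_t^2\ge1-\pi h/2\ge1/2$. We also need
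\begin{equation}\label{eq:sums}
\sum_tw_t\le10,\qquad \sum_{t:\,\theta_t>\pi/6}w_t=o(1),\qquad
\sum_{t:\,\theta_t>\pi/6}\delta_t^2\ge\frac h{36}.
\end{equation}
For $\theta\in[\theta_{t-1},\theta_t]$ we have $2\theta/\pi\le\sin\theta_t\le2\theta$, by
\eqref{eq:grid}. So the first sum is at most
$\int_0^\infty2\omega^2\theta e^{-\omega^2\theta^2/\pi^2}\dd\theta=\pi^2$. The second is at
most $\frac\pi2\omega^2e^{-\omega^2/16}$. For the third, consider the steps with
$\theta_t>\pi/6$ and $\theta_{t-1}<\pi/3$. They cover $[\pi/6,\pi/3]$, because $\theta_1\to0$
and $\theta_T\to\pi/2$. Hence their $\delta_t$ sum to at least $1/3$, and each is at least
$h/12$ by \eqref{eq:delta}.

\subsection{Main analysis}

\paragraph{One training step.}
Let $V_t=X_0\sin\theta_t-Z\cos\theta_t$. The map $(X_0,Z)\mapsto(X_t,V_t)$ is orthogonal, and
$X_{t-1}=\gamma_tX_t+\delta_tV_t$. Given $X_t=x$, the variable $V_t$ has density
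\[
\frac{1+a\sin(\psi+b_tv)}{n_t(x)}\,\varphi(v),\qquad\text{where}\quad
\psi=\omega x\cos\theta_t,\quad n_t(x)=1+ae^{-b_t^2/2}\sin\psi .
\]
Here $|1/n_t-1|\le2a$. Computing the mean of this density gives
\begin{equation}\label{eq:drift}
P_t\,\id=\gamma_t\,\id+u_t,\qquad
u_t(x)=a\,\delta_tb_te^{-b_t^2/2}\,\frac{\cos(\omega x\cos\theta_t)}{n_t(x)} .
\end{equation}
Its characteristic function satisfies
\[
\E[e^{i\eta V_t}\mid X_t=x]-e^{-\eta^2/2}
=\frac{a\,e^{-(\eta^2+b_t^2)/2}}{2i\,n_t(x)}
\Big(e^{i\psi}(e^{-\eta b_t}-1)-e^{-i\psi}(e^{\eta b_t}-1)\Big),
\]
and the right side has modulus at most $2a|\eta|b_te^{|\eta|b_t-b_t^2/2}$. Take
$\eta=\xi\delta_t$ with $|\xi|\le\omega$, so that $|\eta|\le b_t/4$ by \eqref{eq:delta}.
Writing $\chi_\xi(x)=e^{i\xi x}$, we obtain
\begin{equation}\label{eq:wave}
\big\|P_t\chi_\xi-e^{-\xi^2\delta_t^2/2}\chi_{\gamma_t\xi}\big\|_\infty\le2aw_t
\qquad(|\xi|\le\omega).
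\end{equation}

\paragraph{The trained map is almost linear.}
Let $Q_k=P_T\cdots P_{k+1}$, with $Q_T$ the identity. Each $P_t$ is a contraction in the
supremum norm, and the frequency in \eqref{eq:wave} only shrinks. Iterating \eqref{eq:wave}
therefore gives
\[
\|Q_k\chi_\xi\|_\infty\le\exp\Big(-\frac{\rho^2\xi^2}2\sum_{t>k}\delta_t^2\Big)+20a
\qquad(|\xi|\le\omega).
\]
If $\theta_k\le\pi/6$ and $\xi=\omega\cos\theta_k$, then \eqref{eq:sums} bounds the
exponential by $e^{-Th/384}=o(1)$. For the other $k$ we use $\|Q_k\chi_\xi\|_\infty\le1$.

Let $g_1=\id$ and $g_t=P_tg_{t-1}$ be the exactly trained maps for $\mu$. By
\eqref{eq:drift}, $g_T=\rho\,\id+\sum_{k=2}^T\gamma_2\cdots\gamma_{k-1}\,Q_ku_k$. Using
\eqref{eq:sums} again,
\[
\|g_T-\rho\,\id\|_\infty
\le\frac a\omega\sum_{k=2}^Tw_k\big(\|Q_k\chi_{\omega\cos\theta_k}\|_\infty+2a\big)
\le\frac a\omega\big(220a+o(1)\big)\le\frac a{4\omega}.
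\]
Since $\E\sin(\omega\rho G)=0$, it follows that
\begin{equation}\label{eq:output}
\E\sin\big(\omega g_T(G)\big)\le a/4 .
\end{equation}
On the other hand $\omega^2\beta_1\to0$, and so
\begin{equation}\label{eq:target}
\E\sin(\omega X_1)=\frac a2\,e^{-\omega^2\beta_1/2}
\Big(e^{-\omega^2(1-\sqrt{\alpha_1})^2/2}-e^{-\omega^2(1+\sqrt{\alpha_1})^2/2}\Big)
=\frac a2-o(1).
\end{equation}

\paragraph{Passing to bounded support.}
Let $A=\{|X_0|\le\log T\}$ and $p=\Prob(A^c)=o(T^{-3})$. Expectation for the target
$\widetilde\mu$ is $\widetilde\E=\E[\,\cdot\mid A]$. Let $f_t$ be the exactly trained maps for
$\widetilde\mu$. We apply Lemma~\ref{lem:prop} under $\widetilde\E$, with the maps $g_t$ just
constructed, so that $e_1=0$.

Put $D_t=g_t(X_t)-g_{t-1}(X_{t-1})$. Then $\E[D_t\mid X_t]=0$. Also $\E D_t^2\le4$, because
Jensen's inequality gives $\E g_t(X_t)^2\le\E X_1^2=1$. Hence
\[
e_t=\sup_{|\phi|\le1}\frac{\E[\phi(X_t)D_t\mathbf 1_A]}{1-p}
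=\sup_{|\phi|\le1}\frac{-\E[\phi(X_t)D_t\mathbf 1_{A^c}]}{1-p}\le4\sqrt p ,
\]
and so $\widetilde\E|f_T(X_T)-g_T(X_T)|\le4T\sqrt p=o(1/\omega)$.

Conditioning on $A$ changes every law by at most $p$ in total variation. Under $\mu$, the law
of $X_T$ has density $n_T\varphi$, so it is within $o(1)$ of the law of $G$ in total
variation. Since the sine is bounded and $1$-Lipschitz, \eqref{eq:output} and
\eqref{eq:target} imply
\begin{equation}\label{eq:gap}
\widetilde\E\sin(\omega X_1)-\widetilde\E\sin\big(\omega f_T(S)\big)
\ge\frac a4-o(1)\ge\frac a5\qquad\text{for both } S=X_T\text{ and }S=G .
\end{equation}

\paragraph{Conclusion.}
In dimension $d$, take the target $\widetilde\mu^{\otimes d}$, which satisfies
\eqref{eq:support}. The flow maps and the trained maps act coordinatewise. So $L_f=2$ remains
valid, and \eqref{eq:gap} holds in each coordinate. Testing against the $1$-Lipschitz function
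$x\mapsto(\omega\sqrt d)^{-1}\sum_i\sin(\omega x_i)$ gives
$W_1(f_T(S),X_1)\ge a\sqrt d/(5\omega)$, as claimed. \qed

\section{Discussion}

For Lipschitz flow maps, the worst-case discretization error of iterative consistency training
is of order $\sqrt{d/T}$, up to logarithms. The order $1/T$ requires more regularity, such as
the bound on $K$ in Theorem~\ref{thm:smooth}. A factor $\log^{3/2}T$ separates our upper and
lower bounds, and the lower bound treats only constant $L_f$. Like \citet{lhw}, we take the
training errors as given. Since these errors accumulate over the $T$ regressions, an analysis
with finite samples would have to balance them against the discretization error found here.

\appendix
\section{Proof of auxiliary results}

\subsection{Proof of the properties \eqref{eq:grid}}\label{app:grid}

For $t\ge2$, let $m_t=\min\{\beta_1(1+h)^t,1\}$ and $B_t=\sum_{k<t}\beta_k$, so that
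$\beta_t=hm_t$. Summing a geometric series gives $B_t\le\beta_1(1+h)^t$. Induction from
$B_2=\beta_1$, using $m_{t+1}\le(1+h)m_t$, gives $B_t\ge m_t/(1+h)^2$. Since
$1-e^{-B_t}\le1-\ab_{t-1}\le\min\{B_t,1\}$, we get
\[
\frac{(1-e^{-1})\,m_t}{(1+h)^2}\le1-\ab_{t-1}\le m_t .
\]
Together with $1-h\le\alpha_t\le1$ and $h\le1/20$, this shows
\[
\frac{\sigma_t^2}{\sigma_{t-1}^2}=1+\frac{\beta_t}{\alpha_t(1-\ab_{t-1})}
\in[1+h,\,1+2h]\subset[\kappa^2,\kappa^4].
\]
Finally, $1/\ab_T\ge\sigma_T^2\ge\beta_1(1+h)^{T-1}\ge T^{c_1-c_0-1}\ge T^{4c_R+2}$ for large
$T$. \qed

\subsection{Proof of Proposition~\ref{prop:clip}}

By convexity of relative entropy, $\mathrm{KL}(X_T\,\|\,G)\le\ab_T(R^2+d)/2$. Pinsker's
inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and \eqref{eq:grid} give
\[
W_1\big(\Pi f(G),\Pi f(X_T)\big)\le2R\,\mathrm{TV}(G,X_T)\le R\sqrt{\ab_T(R^2+d)}
\le\sqrt{2d}/T .
\]
Since $\Pi$ is $1$-Lipschitz, $W_1(\Pi f(X_T),\Pi X_1)\le W_1(f(X_T),X_1)$. Since
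$\sqrt{\alpha_1}X_0$ lies in the ball, $\E\|\Pi X_1-X_1\|\le\sqrt{\beta_1d}\le\sqrt d/T$. Add
the three bounds. \qed

\subsection{The target $\widetilde\mu$ satisfies Assumption~\ref{ass:lip}}\label{app:lip}

Let $\nu$ be the standard Gaussian conditioned on $[-\log T,\log T]$. For the target $\nu$,
\[
p_{X(\ab)}(x)/\varphi(x)\ \propto\ \Prob\big(|\sqrt{\ab}\,x+\sqrt{1-\ab}\,G|\le\log T\big).
\]
The right side is log-concave in $x$, because convolutions of log-concave functions are
log-concave \citep{prekopa}. Hence $x+s_{\ab}(x)$ is nonincreasing, and by \eqref{eq:ode} the
flow maps $\Phi^\nu_{t\to k}$, $k<t$, are $1$-Lipschitz. This is the argument of \citet{km}.

Let $p_t$ and $q_t$ be the densities of $X_t$ for the targets $\nu$ and $\widetilde\mu$, and
let $\mathsf P_t$ and $\mathsf Q_t$ be their distribution functions. Since
$\mathrm d\widetilde\mu/\mathrm d\nu=1+a\sin\omega x$, each of the ratios
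\[
q_t/p_t,\qquad \mathsf Q_t/\mathsf P_t,\qquad (1-\mathsf Q_t)/(1-\mathsf P_t)
\]
lies in $[1-a,1+a]$. The function $I=p_t\circ\mathsf P_t^{-1}$ is positive and concave on
$(0,1)$, because $I'=(\log p_t)'\circ\mathsf P_t^{-1}$ is nonincreasing (a standard fact; see
\citealp{bobkov}). So $I(z)/z$ is nonincreasing and $I(z)/(1-z)$ is nondecreasing. It follows
that $I(z')/I(z)$ always lies between $z'/z$ and $(1-z')/(1-z)$.

The increasing map $S_t=\mathsf P_t^{-1}\circ\mathsf Q_t$, which carries $q_t$ to $p_t$,
therefore satisfies
\[
S_t'=\frac{q_t}{p_t}\cdot\frac{I\circ\mathsf P_t}{I\circ\mathsf Q_t}
\in\Big[\frac{1-a}{1+a},\,\frac{1+a}{1-a}\Big].
\]
Flow maps on the line are increasing, and the increasing map between two positive densities is
unique. Thus the flow map for $\widetilde\mu$ is $S_k^{-1}\circ\Phi^\nu_{t\to k}\circ S_t$. Its
Lipschitz constant is at most $\big(\frac{1+a}{1-a}\big)^2<2$. \qed

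\subsection{Proof of Theorem~\ref{thm:smooth}}

As in \citet{lhw}, we compare $f_t$ with $\Phi_t$ and expand to second order. We expand along
$r\mapsto Y_r$, so that all intermediate points have known laws and no truncation is needed.

\paragraph{Derivatives of the flow.}
Write $\langle r\rangle=\sqrt{1+r^2}$. For $\sigma_1\le r\le\sigma\le\sigma_T$, choose $k<t$
with $r/\kappa^2\le\sigma_k\le r$ and $\sigma\le\sigma_t\le\kappa^2\sigma$. Then
$\Psi_{\sigma\to r}=\Psi_{\sigma_k\to r}\circ\Psi_{\sigma_t\to\sigma_k}\circ
\Psi_{\sigma\to\sigma_t}$. The outer maps are $\kappa^2$-Lipschitz by Lemma~\ref{lem:flow}, and
the middle one is $y\mapsto\langle\sigma_k\rangle\Phi_{t\to k}(y/\langle\sigma_t\rangle)$.
Hence
\[
\|\nabla\Psi_{\sigma\to r}\|\le2L_f\langle r\rangle/\langle\sigma\rangle,\qquad
\|\nabla F_r\|\le2L_f/\langle r\rangle .
\]
Taking $r=\sigma$ shows that $L_f\ge1/2$.

Let $y_r=\Psi_{\sigma\to r}(y)$ and $J_r=\nabla\Psi_{\sigma\to r}(y)u$. The vector
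$B_r=\nabla^2\Psi_{\sigma\to r}(y)[u,u]$ solves
$B_r'=\nabla v_r(y_r)B_r+\nabla^2v_r(y_r)[J_r,J_r]$ with $B_\sigma=0$. By variation of
constants,
\[
\nabla^2F_\sigma(y)[u,u]=-\int_{\sigma_1}^\sigma\nabla F_r(y_r)\,\nabla^2v_r(y_r)[J_r,J_r]\dd r .
\]
If $y=Y_\sigma$, then $y_r$ has the law of $Y_r$. With $\ab=\langle r\rangle^{-2}$, equation
\eqref{eq:v} gives
$\nabla^2v_r(Y_r)=-r\langle r\rangle^{-3}\nabla^2s_{\ab}(X(\ab))$, and
$|\mathrm d\ab|/\ab=2r\langle r\rangle^{-2}\dd r$. Minkowski's inequality therefore yields
\begin{equation}\label{eq:hess}
\big(\E\|\nabla^2F_\sigma(Y_\sigma)\|^2\big)^{1/2}\le4L_f^3K/\sigma^2 .
\end{equation}

\paragraph{The one-step error.}
In this proof let $H_r=F_r(Y_r)$ and $\zeta_r=Z-v_r(Y_r)$. The transport identity of
Lemma~\ref{lem:flow} and its spatial derivative give, with all functions evaluated at $Y_r$,
\[
H_r'=\nabla F_r\,\zeta_r,\qquad
H_r''=\nabla^2F_r[\zeta_r,\zeta_r]-\nabla F_r\big(\nabla v_r\,(\zeta_r+Z)+\partial_rv_r\big).
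\]
Differentiating the Gaussian kernel in $r$ gives
$r\,\partial_rv_r=-v_r+\Cov(Z,\|Z\|^2\mid Y_r)$. Together with \eqref{eq:v} and the
inequalities of H\"older and Jensen, this shows that
\[
r\,\E\|\nabla v_r\,(\zeta_r+Z)+\partial_rv_r\|\lesssim\E\|Z\|+\E\|Z\|^3\lesssim d^{3/2},
\qquad \E\|\zeta_r\|^4\lesssim d^2 .
\]
By \eqref{eq:hess} and Lemma~\ref{lem:flow}, $\E\|H_r''\|\lesssim(L_f^3Kd+L_fd^{3/2})/r^2$.

Apply Lemma~\ref{lem:prop} with $g_t=\Phi_t$, so that $g_t(X_t)=H_{\sigma_t}$ and $e_1=0$. In
the Taylor expansion of $H$ at $\sigma_t$, the linear term drops out because
$\E[H'_{\sigma_t}\mid X_t]=0$. Since $\sigma_t-\sigma_{t-1}\le h\sigma_{t-1}$ and $L_f\ge1/2$,
\[
e_t\le\int_{\sigma_{t-1}}^{\sigma_t}(r-\sigma_{t-1})\,\E\|H_r''\|\dd r
\lesssim h^2L_f^3\,d\,(K+\sqrt d).
\]
Sum over $t$ and use $Th^2=c_1^2\log^2T/T$. \qed

\end{document}
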